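# BOUNDEDNESS AND SMOOTHNESS OF THE BEST APPROXIMATION IN FUNCTIONAL ANOVA MODELS FOR GENERALIZED REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a functional ANOVA model is misspecified, maximum likelihood estimates the member of the model with the largest expected log-likelihood. The standard rates of convergence assume that this best approximation is bounded and smooth. It is shown that the validity of this assumption depends on the link. Suppose the predictor ranges over the whole line and the Kullback–Leibler divergence of the family is doubling in both tails. Then the best approximation is bounded in every hierarchical model, and it is as smooth as the true predictor and the design density. For logistic, probit and negative binomial regression, the optimal rates therefore hold with no assumption on the best approximation. Boundedness can fail whenever the predictor is confined to a proper subinterval. It can also fail when one tail is doubling and the other is exponential. For tails of unequal growth, the proof of boundedness uses the hypergraph removal lemma.

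*Mathematics Subject Classification.* Primary 62G08; secondary 62G20, 62J12.

*Key words and phrases.* Information projection, interaction, link function, misspecified model, rate of convergence, removal lemma.

## 1. Introduction

A functional ANOVA model restricts a function of many variables to be a sum of terms that each involve only a few of them. Such a restriction is seldom exactly true, so the theory of these models is built around the best approximation to the unknown function within the model. Rates of convergence are obtained by assuming that the best approximation is bounded and smooth. This is a hypothesis about the solution of a variational problem, and it cannot be read off from the distribution of the data. Our purpose is to determine when it holds in generalized regression.

We use the framework of Huang (1996). The covariate vector $X$ has density $f$, and the working model for the response $Y$ given $X=x$ is

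$$\exp\{B(\eta(x))y-C(\eta(x))\}\rho(dy). \tag{1}$$

The predictor $\eta$ takes values in an open interval $\mathcal I$. It is required that $E(Y|X=x)=A(\eta(x))$, where $A=C'/B'$, but (1) need not otherwise be correct. The best approximation $\eta^*$ in a model space $H$ maximizes the expected log-likelihood

$$\Lambda(h)=\int [B(h)A(\eta)-C(h)]\,f .$$

Huang's Condition 1 asks that the maximum be attained by a function with range in a compact subinterval of $\mathcal I$. His optimal rates also require the ANOVA components of this function to be smooth.

To see the difficulty, consider logistic regression with the model

$$h(x)=h_{12}(x_1,x_2)+h_{13}(x_1,x_3)+h_{23}(x_2,x_3).$$

The likelihood equation for $h_{12}(x_1,x_2)$ involves $h_{13}(x_1,\cdot)$ and $h_{23}(x_2,\cdot)$. These are restrictions to null sets, about which the value of $\Lambda$ says nothing. It is thus unclear whether the fitted probabilities stay away from zero and one when the true probabilities do. In an additive model the problem does not arise, because the terms share no variables.

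We prove that a doubling condition on the family makes $\eta^*$ bounded for interactions of every order. We also prove that a bounded $\eta^*$ inherits the smoothness of $\eta$ and $f$, and that it is within a constant factor of being the best uniform approximation to $\eta$. In the other direction, we construct counterexamples to Condition 1 for two broad classes of families, which include the usual links for Poisson regression. Together these results decide, for each example in Huang's paper, whether Condition 1 holds in all hierarchical models.

The closest earlier result is that of Stone (1986), who obtained a bounded best approximation for additive models with $\mathcal I=\mathbb R$. For interactions, Stone (1994) proved existence in a class containing unbounded functions and then assumed smoothness. Boundedness or smoothness is likewise assumed by Hansen (1994), Stone, Hansen, Kooperberg and Truong (1997), and Huang (1996, 2001). Recent work includes the linear $L_2$ theory of Ferrere, Bousquet, Gamboa and Loubes (2026), and the uniform results of Cattaneo, Feng and Shigida (2025) for saturated models, where $\eta^*=\eta$.

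Similar questions occur in optimal transport. Carlier and Laborde (2020) treated the multimarginal Schrödinger system, which is an additive model, and our use of the implicit function theorem in $L_\infty$ is in the spirit of their approach. Gladkov, Kolesnikov and Zimin (2022) bounded the dual solution of a linear transport problem with three variables and prescribed bivariate marginals. We know of no earlier boundedness theorem for nonlinear links and arbitrary interactions.

Section 2 contains the assumptions and the four theorems. Section 3 records facts about slices of product spaces and states the removal lemma. Boundedness is proved in Section 4, the counterexamples are constructed in Section 5, and smoothness and rates are treated in Section 6.

## 2. Statement of Results

**2.1. Model assumptions.** The functions $B$ and $C$ are twice continuously differentiable on $\mathcal I$, with $B'>0$ and $A'>0$. As in equation (6) of Huang (1996), we assume that

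$$C''(t)-B''(t)A(\xi)>0,\qquad t,\xi\in\mathcal I. \tag{2}$$

We call $(B,C,\mathcal I)$ the *family*; it includes the choice of link. The function

$$\psi(t,\xi)=C'(t)-B'(t)A(\xi)=B'(t)[A(t)-A(\xi)]$$

is strictly increasing in $t$ and vanishes at $t=\xi$. Fix $\xi_0\in\mathcal I$, with $\xi_0=0$ when $\mathcal I=\mathbb R$, and set

$$\Psi(t)=\int_{\xi_0}^t\psi(\tau,\xi_0)\,d\tau .$$

This convex function is the Kullback–Leibler divergence between the members of (1) with parameters $\xi_0$ and $t$.

Suppose $\mathcal I=\mathbb R$. The right tail of the family is called

- *moderate* if $\Psi(2t)\le K\Psi(t)$ for some $K>1$ and all large $t$;
- *rapid* if $\Psi(t)^2\le\Psi(Kt)$ for some $K>1$ and all large $t$.

The left tail is classified by applying these definitions to $\Psi(-t)$. They are the $\Delta_2$ and $\Delta^2$ conditions of Krasnosel'skii and Rutickii (1961). Powers are moderate, and $\exp(t^a)$ is rapid for every $a>0$.

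Let $X$ range over $[0,1]^L$. The pair $(f,\eta)$ is *admissible* if $f$ is bounded away from zero and infinity and $\eta$ is measurable with range in a compact subinterval of $\mathcal I$.

Let $\mathcal S$ be a nonempty collection of subsets of $\{1,\dots,L\}$ that is *hierarchical*, that is, closed under taking subsets. Put $d=\max_{s\in\mathcal S}\#(s)$. The space $H=H(\mathcal S)$ consists of the sums over $s\in\mathcal S$ of square-integrable functions of $x_s=(x_l)_{l\in s}$. Functions that agree almost everywhere are identified. Let $H^*$ consist of the members of $H$ with range in a compact subinterval of $\mathcal I$. The condition under study is the following.

**Condition 1.** The maximum of $\Lambda$ over $H^*$ is attained.

The maximizer $\eta^*$ is then unique, by (2).

**2.2. Boundedness of the best approximation.**

**Theorem 2.1.** *Suppose $\mathcal I=\mathbb R$ and both tails are moderate. If $M^{-1}\le f\le M$ and $|\eta|\le M$, then Condition 1 holds for every hierarchical $\mathcal S$, and*

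$$\|\eta^*\|_\infty\le M^*,$$

*where $M^*$ depends only on $M$, $L$ and the family.*

**Theorem 2.2.** (i) *If $\mathcal I\ne\mathbb R$, then Condition 1 fails for some admissible pair in the additive model with $L=2$.*

(ii) *If $\mathcal I=\mathbb R$, one tail is moderate and the other is rapid, then Condition 1 fails for some admissible pair in a model with $d=7$.*

The theorems give the following classification. The last column states whether Condition 1 holds for all models and all admissible pairs.

| Distribution | Link | Order of $\Psi$ (left, right) | Holds |
|---|---|---|---|
| Normal | identity | quadratic, quadratic | yes |
| Binomial | logit | linear, linear | yes |
| Binomial | probit | quadratic, quadratic | yes |
| Negative binomial, geometric | log | linear, linear | yes |
| Poisson | mean $\log(1+e^\eta)$ | linear, linear | yes |
| Normal truncated to $(0,\infty)$ | canonical | linear, quadratic | yes |
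| Poisson | log | linear, exponential | no |
| Binomial | complementary log-log | linear, exponential | no |
| Gamma | log | exponential, linear | no |
| Binomial, Poisson | identity | $\mathcal I\ne\mathbb R$ | no |
| Gamma, negative binomial | canonical | $\mathcal I\ne\mathbb R$ | no |

*Example 1.* For the identity link, smoothness of the data does not rescue Condition 1. Take the additive Poisson model with $f=1$ and $L\ge4$. We show in Section 5.1 that there is a strictly positive $\eta$ with $L-4$ continuous derivatives for which the likelihood equations are solved by $x_1^2+\dots+x_L^2$. This function vanishes at the origin.

Remark 1. Huang (1996) refers to Stone (1994) for Condition 1 when $\mathcal I=\mathbb R$. Theorem 2.2(ii) shows that this reference cannot be taken to cover boundedness.

Remark 2. Theorem 2.1 involves only the measure structure of each coordinate, so it also applies to covariates of spatial type. Its proof gives a statement about finite tables as well. Suppose a binomial $L$-way table has cell sizes of bounded ratio and bounded observed logits. Then the fitted logits of every hierarchical logit model are bounded, uniformly in the numbers of levels.

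Remark 3. The theorems do not cover two rapid tails, or growth between the moderate and the rapid. The pair $(f,\eta)$ in Theorem 2.2(ii) is not claimed to be continuous, and we have not tried to minimize $d$ there.

**2.3. Smoothness of the best approximation.** Write $p=k+\beta$, where $k\ge0$ is an integer and $0<\beta\le1$. A function is *$p$-smooth* if it is $k$ times continuously differentiable and its derivatives of order $k$ are Hölder continuous with exponent $\beta$.

The ANOVA decomposition of $\eta^*$ is $\sum_{s\in\mathcal S}\eta_s^*$, where $\eta_s^*$ depends on $x_s$ and is orthogonal in $L_2(f)$ to all functions of $x_r$, $r\subsetneq s$. It is unique by Lemma 3.1 of Stone (1994).

**Theorem 2.3.** *Suppose $(f,\eta)$ is admissible and Condition 1 holds.*

(i) *There is a constant $M_1$ such that $\|\eta^*-\eta\|_\infty\le M_1\inf_{h\in H}\|h-\eta\|_\infty$.*

(ii) *If $f$ and $\eta$ are $p$-smooth, and $B$ and $C$ have $k+2$ continuous derivatives, then $\eta^*$ and all its components are $p$-smooth.*

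*The constant $M_1$ depends only on $L$, the family, the bounds on $f$, and a compact interval containing the ranges of $\eta$ and $\eta^*$. The Hölder norms in* (ii) *are bounded in terms of these quantities, $p$, and the Hölder norms of $f$ and $\eta$.*

For moderate families, Theorem 2.1 removes all dependence of these constants on $\eta^*$.

**2.4. Rates of convergence.** Let $(X_i,Y_i)$, $1\le i\le n$, be a random sample satisfying the assumptions of Huang (1996, Section 2.1). In particular, $\operatorname{var}(Y|X=x)$ is bounded, and

$$\ell(g)=\frac1n\sum_{i=1}^n[B(g(X_i))Y_i-C(g(X_i))]$$

is concave. Suppose $d\geq 1$. Let $G\subset H$ be the sum over $s\in\mathcal S$ of the tensor product spline spaces in $x_s$, of fixed degree at least $k$, with $J\asymp n^{1/(2p+d)}$ equally spaced knots per coordinate. Write $\|\cdot\|$ for the norm of $L_2(f)$.

**Theorem 2.4.** *Suppose the hypotheses of Theorem 2.1 and the smoothness hypotheses of Theorem 2.3*(ii) *hold. The function $\eta$ need not belong to $H$.*

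(i) *If $p>d/2$, the maximum likelihood estimate $\hat\eta$ in $G$ and its empirical ANOVA components satisfy*

$$\|\hat\eta-\eta^*\|^2+\sum_{s\in\mathcal S}\|\hat\eta_s-\eta_s^*\|^2=O_P\big(n^{-2p/(2p+d)}\big).$$

(ii) *For every $p>0$ and fixed $T>M^*$, a maximizer $\tilde\eta$ of $\ell$ over $\{g\in G:\|g\|_\infty\le T\}$ satisfies*

$$\|\tilde\eta-\eta^*\|^2=O_P\big(n^{-2p/(2p+d)}\big).$$

This rate is optimal even for correctly specified models [Stone (1982)].

## 3. Preliminaries

Let $\lambda$ be the uniform distribution on a product of $L$ factors, each of which is $[0,1]$ or a nonempty finite set. Unmarked integrals and the norms $\|\cdot\|_Q$ refer to $\lambda$. Put $N=2^L$.

Let $E_s$ integrate out the variables not in $s$, so that $E_rE_s=E_{r\cap s}$. Define

$$P_s=\sum_{r\subset s}(-1)^{\#(s\setminus r)}E_r,\qquad \Pi=\sum_{s\in\mathcal S}P_s,\qquad \Delta_r=\prod_{l\in r}(I-E_{\{l\}^c})=\sum_{s\supset r}P_s .$$

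Then $\Pi$ is the orthogonal projection onto $H$ in $L_2(\lambda)$, and $P_sv=0$ for $v\in H$ and $s\notin\mathcal S$. Pointwise,

$$\sum_{s\in\mathcal S}|P_sh|\le3^L\max_{s\in\mathcal S}|E_sh|. \tag{3}$$

For integrable $g$, write $g\perp H$ if $E_sg=0$ for all $s\in\mathcal S$. We always have $g-\Pi g\perp H$. Under Condition 1, perturbing $\eta^*$ by bounded functions of $x_s$ gives the likelihood equations

$$f\psi(\eta^*,\eta)\perp H. \tag{4}$$

A *slice* is obtained by fixing $x_r$. For $r\in\mathcal S$, it carries the hierarchical collection $\mathcal S_r=\{s\setminus r:r\subset s\in\mathcal S\}$.

**Lemma 3.1.** *Let $v\in H$ be bounded and let $g\perp H$.*

(i) *For $r\in\mathcal S$ and almost every $x_r$, we have $\Delta_rv(x_r,\cdot)\in H(\mathcal S_r)$ and $g(x_r,\cdot)\perp H(\mathcal S_r)$. Moreover, $E_r(g\Delta_rv)=0$.*

(ii) *For every $r$, the function $v-\Delta_rv$ is a signed sum of the functions $E_{r'\cup r^c}v$, $r'\subsetneq r$. For $Q\ge1$,*

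$$(E_r|v-\Delta_rv|^Q)^{1/Q}\le\sum_{r'\subsetneq r}(E_{r'}|v|^Q)^{1/Q}.$$

Proof. Part (i) follows from $\Delta_rv=\sum_{r\subset s\in\mathcal S}P_sv$ and $E_sg=0$. For (ii), expand the product defining $\Delta_r$. Then use Minkowski's inequality and $E_r|E_{r'\cup r^c}v|^Q\le E_{r'}|v|^Q$. □

A *cylinder* is a set determined by $x_s$ for some $s\in\mathcal S$. Every union of cylinders that we use can be written as a union of at most $N$ cylinders.

The next result is the hypergraph removal lemma of Gowers (2007), Nagle, Rödl and Schacht (2006), and Rödl and Skokan (2006). We use the form in Tao (2006, Theorem 1.13).

**Lemma 3.2.** *Suppose all factors are finite. For each $\gamma>0$ there is a $\beta=\beta(\gamma,L)>0$ with the following property. If $F_s$ is determined by $x_s$ for $s\in\mathcal S$ and $\lambda(\bigcap_sF_s)\le\beta$, then there are sets $F_s'$, determined by $x_s$, such that $\bigcap_sF_s'=\emptyset$ and $\lambda(F_s\setminus F_s')\le\gamma$.*

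Tao takes the sets $s$ to have equal size. This is arranged by adjoining to each $s$ its own one-point coordinates. Note that the cylinders $F_s\setminus F_s'$ cover $\bigcap_sF_s$.

**Lemma 3.3.** *Suppose all factors are finite. For $T,\epsilon,\gamma>0$ there is a $\beta=\beta(T,\epsilon,\gamma,L)>0$ with the following property. Let $w=\sum_{s\in\mathcal S}w_s(x_s)$, where $\|w_s\|_1\le T$. If $\lambda(w>\epsilon)\le\beta$, then $\{w>2\epsilon\}$ is contained in a union of cylinders of measure at most $\gamma$.*

Proof. The cylinders $\{|w_s|>2NT/\gamma\}$ have total measure at most $\gamma/2$. Partition $[-2NT/\gamma,2NT/\gamma]$ into intervals of length at most $\epsilon/N$. Choose one interval $I_s$ for each $s$. If $\bigcap_s\{w_s\in I_s\}$ meets $\{w>2\epsilon\}$, then it lies in $\{w>\epsilon\}$ and has measure at most $\beta$. The number of choices is bounded in terms of $T,\epsilon,\gamma$ and $L$. For small $\beta$, Lemma 3.2 therefore covers all these intersections by cylinders of total measure at most $\gamma/2$. □

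Finally, when $\mathcal I=\mathbb R$, set $\psi_\pm(t)=1+|\Psi'(\pm t)|$ for $t\ge0$. These functions are nondecreasing. Convexity gives

$$\Psi(\pm t)/t\le|\Psi'(\pm t)|\le\Psi(\pm2t)/t,\qquad t>0. \tag{5}$$

Hence, in a moderate tail, there are constants $K\ge1$ and $q\ge0$ such that

$$\psi_\pm(\theta t)\le K\theta^q\psi_\pm(t),\qquad \theta\ge1,\ t\ge0. \tag{6}$$

## 4. Proof of Theorem 2.1

We first reduce the theorem to a bound for finite tables. That bound follows by induction over slices from a moment inequality, which is proved last. The symbol $\lesssim$ denotes inequality up to a constant that does not depend on the size of the table.

**4.1. Reduction to finite tables.** Let all factors be finite, and let $g^\pm$ be the positive and negative parts of $g$. Call $g$ a *score for* $h$ if $g\perp H$ and

$$g^\pm\le K\psi_\pm(|h|)\ \text{ everywhere},\qquad g^\pm\ge K^{-1}\psi_\pm(|h|)\ \text{ where }\pm h\ge K. \tag{7}$$

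Here $K$ is a fixed constant, large enough for (6) to hold in both tails.

**Lemma 4.1.** *If $h\in H$ has a score, then $\|h\|_\infty$ is bounded by a constant depending only on $L$, $K$ and the family.*

We deduce the theorem from this lemma. For $|\xi|\le M$ and $|t|\ge M+1$, the ratio

$$\frac{\psi(t,\xi)}{\Psi'(t)}=\frac{A(t)-A(\xi)}{A(t)-A(0)}$$

lies between positive constants, because $A$ is strictly increasing. Thus $f\psi(h,\eta)$ satisfies the inequalities in (7) for every $h$, with $K$ determined by $M$ and the family.

Let $G_j$ consist of the functions in $H$ that are constant on dyadic cubes of side $2^{-j}$. The integrand of $-\Lambda$ grows at least linearly in $|h|$, so $\Lambda$ has a maximizer $h_j$ in $G_j$. The averages of $f\psi(h_j,\eta)$ over the cubes form a score for $h_j$. Lemma 4.1 gives $\|h_j\|_\infty\le M^*$ for all $j$.

A subsequence converges weakly in $L_2$ to some $\eta^*\in H$ with $\|\eta^*\|_\infty\le M^*$. On the convex set $\{\|h\|_\infty\le M^*\}$, the functional $\Lambda$ is concave and $L_2$-continuous, hence weakly upper semicontinuous. If $h\in H^*$, its dyadic averages belong to $G_j$ and converge boundedly to $h$. Along the subsequence,

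$$\Lambda(\eta^*)\ge\limsup_j\Lambda(h_j)\ge\Lambda(h).$$

This proves Theorem 2.1, given Lemma 4.1.

**4.2. Induction over slices.** There is a short proof of Lemma 4.1 when $\psi_+(t)\asymp\psi_-(t)\asymp(1+t)^q$, as in the first five rows of the table in Section 2.2. Put $a_r=(E_r|h|^{q+1})^{1/(q+1)}$ for $r\in\mathcal S$. By Lemma 3.1(i),

$$E_r(gh)=E_r[g(h-\Delta_rh)].$$

Hölder's inequality, (7) and Lemma 3.1(ii) now give

$$a_r^{q+1}\lesssim1+(1+a_r)^q\sum_{r'\subsetneq r}a_{r'}.$$

Thus $a_r\lesssim1+\sum_{r'\subsetneq r}a_{r'}$. All the $a_r$ are bounded by induction, and (3) bounds $h$.

For unequal tails this argument breaks down, since the signs in $h-\Delta_rh$ can move a large value from one tail to the other. We use the following result inst**Lemma 4.2.** *Let $Q>4q+4$ and $U>0$. Suppose $h=u+v$ has a score, where $v\in H$ and $\|u\|_{Q+2q}\le U$. Then $\|h\|_{Q-1}$ is bounded by a constant depending only on $L,K,Q,U$ and the family.*

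Proof of Lemma 4.1. We show by induction on $\#(r)$ that $E_r|h|^Q$ is uniformly bounded for every $r\in\mathcal S$ and every fixed $Q$. On the slice at $x_r$, put $v=\Delta_rh$ and $u=h-v$. For $r=\emptyset$ we have $u=0$. Otherwise, Lemma 3.1(ii) and the induction hypothesis bound every moment of $u$ on the slice. By Lemma 3.1(i), Lemma 4.2 applies there with the collection $\mathcal S_r$. This completes the induction, and (3) gives the result. □

**4.3. The moment inequality.**

Proof of Lemma 4.2. Assume $v\ne0$, and put $m_s=E_s|v|$ and $m=\max_{s\in\mathcal S}m_s$. By (3), both $|v|$ and $|v-\Delta_ev|$ are at most $3^Lm$ for every $e\in\mathcal S$.

Since the table is finite, $\tau^Q\lambda(m\ge\tau)$ attains its maximum $\Gamma$ over $\tau>0$ at some point $t$. Set $W=\lambda(m\ge t)>0$. It suffices to bound $\Gamma$, so suppose that $\Gamma$ is large. Then $t\ge\Gamma^{1/Q}$ is large too. After changing signs and interchanging the tails if necessary, we may assume that $\psi_-(t)\le\psi_+(t)$.

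The choice of $t$ and Markov's inequality give, for $\theta>0$,

$$\lambda(m\ge\theta t)\le\theta^{-Q}W,\qquad \lambda(|u|\ge\theta t)\le(U/\theta)^{Q+2q}\,t^{-2q}\,W/\Gamma. \tag{8}$$

Put $\omega=1+(m+|u|)/t$. Since $Q>4q+4$, (8) implies $\int_{\{\omega>3\}}\omega^{4q+4}\lesssim W$. By (6), (7) and the Cauchy–Schwarz inequality,

$$g^\pm\lesssim\psi_\pm(t)\,\omega^q,\qquad \int_Z\omega^{2q+2}\lesssim\lambda(Z)+\sqrt{\lambda(Z)W} \tag{9}$$

for every set $Z$. Since $g\perp H$, we have $\int\chi g^+=\int\chi g^-$ whenever $\chi$ is a function of $x_s$, $s\in\mathcal S$. Consequently, if $Z$ is a union of cylinders,

$$\int_Z|g|\lesssim\psi_-(t)\Big(\lambda(Z)+\sqrt{\lambda(Z)W}\Big). \tag{10}$$

For $e\in\mathcal S$ and $0<\delta'<\delta$, define the cylinder

$$D_e(\delta,\delta')=\{m_e\ge\delta t\ \text{ and }\ m_r<\delta't\text{ for all }r\subsetneq e\}.$$

We use two claims, whose proofs are given below. Their parameters, and the meaning of "large", may depend on $\delta$, $\epsilon$ and the constants of the lemma, but on nothing else. The constants in $\lesssim$ do not depend on $\delta$, $\delta'$ or $\epsilon$.

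**Claim 1.** For each $\delta\in(0,1]$ there is a $\delta'\in(0,\delta)$ such that, for large $\Gamma$,

$$\lambda(D_e(\delta,\delta'))<W/(N+1)^2,\qquad e\in\mathcal S.$$

**Claim 2.** For $\delta,\epsilon\in(0,1]$ there are $\delta''\in(0,\delta)$ and $R\ge1$ with the following property. If $\Gamma$ is large and $\psi_+(t)\ge R\psi_-(t)$, then there is a union of cylinders $Z$ with $\lambda(Z)\lesssim\epsilon W$ such that

$$v-\Delta_ev\le(2N+3^L)\epsilon t\quad\text{on }D_e(\delta,\delta'')\setminus Z,\qquad e\in\mathcal S.$$

Starting from $\delta_0=1$, apply Claim 1 repeatedly to obtain $\delta_0>\dots>\delta_{N+1}$. Suppose $m(x)\ge t$. One of the $N+1$ intervals $[\delta_{j+1}t,\delta_jt)$ contains none of the numbers $m_s(x)$. If $e$ is minimal subject to $m_e(x)\ge\delta_jt$, then $x\in D_e(\delta_j,\delta_{j+1})$. Hence

$$W\le N(N+1)\,W/(N+1)^2,$$

a contradiction. Thus $\Gamma$ is bounded.

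Proof of Claim 1. Suppose $D=D_e(\delta,\delta')$ has measure at least $W/(N+1)^2$, where $\delta'$ will be chosen later. By (9) and (10),

$$\int_D\omega^{2q+2}\lesssim\lambda(D),\qquad \int_D|g|\lesssim\psi_-(t)\lambda(D).$$

Put $y=v-\Delta_ev$ and $\Theta=t\psi_-(t)\lambda(D)$. Since $D$ is determined by $x_e$, Lemma 3.1(i) gives

$$\int_Dgh=\int_Dgu+\int_Dgy. \tag{11}$$

The term $u$ is negligible. Indeed, $\psi_\pm(t)\lesssim t^q$, so (8) and (9) show that, for each fixed $\theta>0$,

$$\int_{\{|u|\ge\theta t\}}(1+|g|)|u|\lesssim t^{q+1}\int_{\{|u|\ge\theta t\}}\omega^{q+1}=o(tW)$$

as $\Gamma\to\infty$. Therefore $\int_D|u|=o(t\lambda(D))$ and $\int_D|gu|=o(\Theta)$.

Now $\int_D|v|\ge\delta t\lambda(D)$. For large $\Gamma$, the integral of $|h|$ over $D\cap\{|h|\ge\delta t/2\}$ is thus at least $\delta t\lambda(D)/4$. On this set, (6) and (7) give $gh\ge K^{-2}(\delta/2)^q\psi_-(t)|h|$. Elsewhere, $gh$ is bounded below by a constant. It follows from (11) that, for large $\Gamma$,

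$$\int_Dgy\gtrsim\delta^{q+1}\Theta. \tag{12}$$

On the other hand, $E_e|y|\le N\delta't$ on $D$ by Lemma 3.1(ii), and $|y|\lesssim t\omega$. Hence

$$\int_Dg^\pm|y|\lesssim\psi_\pm(t)\Big(\int_D|y|\Big)^{1/2}\Big(\int_D\omega^{2q}|y|\Big)^{1/2}\lesssim\frac{\psi_\pm(t)}{\psi_-(t)}\sqrt{\delta'}\,\Theta. \tag{13}$$

Fix $\epsilon$, take $\delta''$ and $R$ from Claim 2, and require $\delta'\le\delta''$. If $\psi_+(t)<R\psi_-(t)$, then (13) gives $\int_Dgy\lesssim R\sqrt{\delta'}\,\Theta$.

Otherwise, let $Z$ be the set in Claim 2. By (8)–(10),

$$\int_Zg^+m\le\epsilon^{-1/4}t\int_Zg^++\sum_{s\in\mathcal S}\int_{\{m_s\ge\epsilon^{-1/4}t\}}g^-m_s\lesssim\epsilon^{1/4}\Theta.$$

In the sum we have replaced $g^+$ by $g^-$, as we may because $m_s$ depends only on $x_s$. Since $|y|\le3^Lm$ on $Z$ and $y^+\lesssim\epsilon t$ on $D\setminus Z$, we obtain $\int_Dg^+y^+\lesssim\epsilon^{1/4}\Theta$. The contribution of $g^-$ is bounded by (13).

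In both cases,

$$\int_Dgy\lesssim\big(\epsilon^{1/4}+R\sqrt{\delta'}\big)\Theta.$$

Choosing first $\epsilon$ and then $\delta'$ sufficiently small contradicts (12).

Proof of Claim 2. Set $\delta_0=\delta$. For $0\le j\le N$, let $\beta_j$ be the number given by Lemma 3.3 for the parameters $(N/\epsilon,\epsilon,\epsilon\delta_j^Q)$, and set

$$\delta_{j+1}=\frac{\epsilon}{4N}\min(\delta_j^{Q+1},\beta_j).$$

Put $\delta''=\delta_{N+1}$. The set $Z$ is the union of the sets of the following four kinds. Their number depends only on $L$, and each has measure at most $\epsilon W$.

(a) The set $\{m\ge t/\epsilon\}$. Its measure is bounded by (8).

(b) For each $j$, and each $r,r'$ with $r\cup r'\in\mathcal S$, the cylinder

$$\{m_r\ge\delta_jt,\ m_{r'}\ge\delta_jt,\ m_{r\cap r'}<\delta_{j+1}t\}.$$

Since $E_rm_{r'}=m_{r\cap r'}$, Markov's inequality given $x_r$ and (8) bound its measure by $(\delta_{j+1}/\delta_j)\delta_j^{-Q}W\le\epsilon W$.

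(c) For each $j$ and $r\in\mathcal S$, the cylinder $\{E_r1_{\{v>\epsilon t/2\}}>\beta_j/2\}$.

To bound its measure, let $V=\{m\ge3^{-L}\epsilon t/2\}$, which is a union of cylinders. A point with $v>\epsilon t/2$ lies in $V$ and satisfies either $|u|\ge\epsilon t/4$ or $h\ge\epsilon t/4$. In the latter case $g\ge K^{-2}(\epsilon/4)^q\psi_+(t)$. By (8) and (10),

$$\lambda(v>\epsilon t/2)\le c_\epsilon(\Gamma^{-1}+R^{-1})W.$$

The cylinder therefore has measure at most $\epsilon W$ when $R$ and $\Gamma$ are large.

(d) For each $j$ and $r\in\mathcal S$, a set constructed slice by slice as follows.

Consider a point $x_r\in D_r(\delta_j,\delta_{j+1})$ with $m_r<t/\epsilon$ that is outside the corresponding cylinder in (c). On its slice, put

$$w=\Delta_rv/t=\sum_{r\subset s\in\mathcal S}P_sv/t.$$

Each summand has $L_1$ norm at most $N/\epsilon$ on the slice, because $E_r|P_sv|\le\sum_{s'\subset s}m_{s'\cap r}$. Lemma 3.1(ii) and Markov's inequality give

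$$E_r1_{\{w>\epsilon\}}\le\beta_j/2+2N\delta_{j+1}/\epsilon\le\beta_j.$$

By Lemma 3.3, $\{w>2\epsilon\}$ is covered on the slice by cylinders of $\mathcal S_r$ whose union has conditional measure at most $\epsilon\delta_j^Q$. Take the union of these covers over all such $x_r$. It is a union of cylinders of $\mathcal S$, and its measure is at most $\epsilon\delta_j^Q\lambda(m_r\ge\delta_jt)\le\epsilon W$.

Now let $x\in D_e(\delta,\delta'')\setminus Z$. Choose $j$ such that no $m_s(x)$ lies in $[\delta_{j+1}t,\delta_jt)$. Let $e_1,\dots,e_k$ be the minimal sets with $m_s(x)\ge\delta_jt$. The set $e$ is among them, and $x\in D_{e_i}(\delta_j,\delta_{j+1})$ for each $i$.

By (a), (c) and (d), $\Delta_{e_i}v(x)\le2\epsilon t$. By (b), no $s\in\mathcal S$ contains two of the $e_i$. If $s$ contains none of them, then $|P_sv(x)|\le2^{\#(s)}\delta_{j+1}t$. Thus, at $x$,

$$v-\Delta_ev\le\sum_{e_i\ne e}\Delta_{e_i}v+3^L\delta_{j+1}t\le(2N+3^L)\epsilon t.$$

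This proves Claim 2, and with it Lemma 4.2 and Theorem 2.1. □

## 5. Proof of Theorem 2.2

We choose a solution of the likelihood equations first and the data afterwards. This device is familiar from elliptic regularity theory [De Giorgi (1968)].

**Lemma 5.1.** *Let $h=\sum_{s\in\mathcal S}\varphi_s(x_s)$ take values in $\mathcal I$, where $\varphi_s\in L_2$, and suppose $h\notin H^*$. Let $g\perp H$, with each $g\varphi_s$ integrable. Suppose there is a set $V$ on which $g$ is bounded and $h$ stays in a compact subinterval of $\mathcal I$, and off which $g/\Psi'(h)$ lies between positive constants. Then Condition 1 fails for some admissible pair.*

Proof. Off $V$, set $\eta=\xi_0$ and $f=g/\Psi'(h)$. On $V$, set $f=M$ and define $\eta$ by

$$A(\eta)=A(h)-g/(MB'(h)).$$

For large $M$, the right side stays in a compact subset of the open interval $A(\mathcal I)$. Divide $f$ and $g$ by $\int f$. Then $(f,\eta)$ is admissible and $g=f\psi(h,\eta)$.

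Suppose Condition 1 holds. By (4), $g^*=f\psi(\eta^*,\eta)$ is bounded and $g^*\perp H$. The functions $P_s\eta^*$ are bounded, so

$$\int(g-g^*)(h-\eta^*)=0.$$

The integrand is positive wherever $h\ne\eta^*$. Thus $h=\eta^*\in H^*$, a contradiction. □

**5.1. A finite endpoint.** Let $e$ be a finite endpoint of $\mathcal I$, and put $\xi_k=e+2^{-k}(\xi_0-e)$. Take disjoint intervals $I_k\subset[0,1]$ of lengths $\epsilon_k>0$ for $k\ge2$. Let $a=\xi_k-e$ on $I_k$ and $a=\xi_1-e$ elsewhere. Set

$$h(x)=e+a(x_1)+a(x_2).$$

Then $h$ takes values in $\mathcal I$, and $h\notin H^*$.

Let $V$ be the set where at least one coordinate lies outside $\bigcup_kI_k$. On $V$, the function $h$ lies between $\xi_1$ and $\xi_0$. Off $V$, if either coordinate lies in $I_k$, then

$$|\Psi'(\xi_1)|\le|\Psi'(h)|\le|\Psi'(\xi_k)|.$$

The univariate marginals of $g_0=\Psi'(h)1_{V^c}$ are therefore bounded by $\sum_k\epsilon_k|\Psi'(\xi_k)|$. By (3), we can choose the $\epsilon_k$ so that $\|\Pi g_0\|_\infty\le|\Psi'(\xi_1)|/2$. Lemma 5.1, with $g=g_0-\Pi g_0$, proves part (i).

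For Example 1, we have $\psi(t,\xi)=1-\xi/t$. Put $h=\sum_lx_l^2$ and

$$\eta=\delta+h\,[1-\delta\,\Pi(1/h)].$$

The derivatives of $1/h$ of order $j$ are $O(|x|^{-2-j})$. For $j\le L-4$, they are thus dominated by an integrable function of any $L-1$ of the variables. Hence $\eta$ has $L-4$ continuous derivatives, and $\eta\ge\delta$ for small $\delta>0$. Moreover,

$$\psi(h,\eta)=-\delta\,[1/h-\Pi(1/h)]\perp H.$$

The last paragraph of the proof of Lemma 5.1 shows that Condition 1 fails. A related dependence on dimension is known for Burg's entropy [Borwein and Lewis (1993)].

**5.2. A rapid tail.** By symmetry, assume that the left tail is moderate and the right tail is rapid. We build $h$ in stages. At each stage $h$ is very negative on a rare set, and the score there is balanced by a rarer positive spike supplied by the preceding stage.

*Parameters.* Iterating the definition of a rapid tail and using (5), we see that $\psi_+$ grows faster than every power. In addition, for all sufficiently large $R$,

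$$\psi_+(Rt)\ge\Psi(2t)^4/(Rt)\ge\psi_+(t)^3\quad\text{for large }t.$$

Fix an integer $b$ so large that $R=(b-\frac12)/3$ has this property and satisfies $R^2\ge2b$. For $k\ge1$, put $t_k=R^{k-1}t_1$ and $a_k=\psi_-(t_k)$, and define $\epsilon_k>0$ by

$$\epsilon_k^{2b}\,\psi_+(t_k/2)=8b\,a_{k+1}. \tag{14}$$

In what follows, the constants in $\lesssim$ may depend on $b$ but not on $t_1$.

By (6), $a_{k+1}$ grows at most polynomially in $t_k$, and $(\epsilon_{k+1}/\epsilon_k^2)^{2b}\lesssim1/\psi_+(t_k/2)$. Consequently,

$$\zeta:=\sum_{k\ge1}t_k^2a_{k+1}\big(\epsilon_k+\epsilon_{k+1}/\epsilon_k^2\big)\to0\qquad\text{as }t_1\to\infty.$$

Take $t_1$ large, and choose disjoint intervals $I_k\subset[0,1]$ of lengths $\epsilon_k$.

*The model.* There are three blocks of variables, indexed modulo 3. Block $j$ contains $b$ pairs of variables and three further variables, called selectors. Through step functions, the selectors give independent uniform quantities $w_j,w_j'\in\{0,1\}$ and $z_j\in\{1,\dots,b\}$. Put $\sigma_j=w_j-w_j'$.

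A maximal set of $\mathcal S$ consists, for some $j$, of

- one pair from block $j$, together with one of $w_j$ and $w_j'$;
- one of the $2b$ paired variables of block $j+1$, together with the three selectors of that block.

Thus $d=7$, and each maximal set contains exactly one complete pair.

Let $n_{ki}$ count the variables in pair $i$ of block $k$ that lie in $I_k$. Put $\chi_{ki}=1_{\{n_{ki}=2\}}$. Call stage $k$ *active* if $\chi_{ki}=1$ for some $i$. At most $3b$ of the $\chi_{ki}$ are nonzero at any point. Define

$$h=\sum_{k\ge1}\sum_{i=1}^b t_k\chi_{ki}\Big[-3+2\sigma_k1_{\{\sigma_{k+1}=0\}}\,n_{k+1,z_{k+1}}\Big]. \tag{15}$$

Expanding $\sigma_k$ and $n_{k+1,z_{k+1}}$ writes $h$ as $\sum_s\varphi_s$ over the maximal sets. If $s$ contains pair $i$ of block $j$, then $|\varphi_s|\lesssim\sum_{k\equiv j}t_k\chi_{ki}$. Hence $h\in H$. It is unbounded, since it equals $-3t_k$ on a set of positive measure for every $k$.

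*The sign of $h$.* Call stage $k$ *reversed* if $\sigma_k=1$, $\sigma_{k+1}=0$ and $n_{k+1,z_{k+1}}=2$. The bracket in (15) equals $1$ at a reversed stage and lies in $[-7,-1]$ otherwise.

At most one stage is reversed. Two reversed stages in the same block would place one pair in two disjoint intervals. Two in different blocks would force some $\sigma_j$ to equal both $0$ and $1$.

If stage $k$ is reversed, pair $z_{k+1}$ of the next block contributes $-3t_{k+1}=-(b-\frac12)t_k$. Therefore $h$ can be positive only on the disjoint sets

$$F_{ki}=\{\chi_{k1}=\dots=\chi_{kb}=\chi_{k+1,i}=1,\ \sigma_k=1,\ \sigma_{k+1}=0,\ z_{k+1}=i\}.$$

On $F_{ki}$, the function $h$ equals

$$h_{ki}=t_k/2-3\sum t_{k'}\chi_{k'i'},$$

where the sum runs over the $2b-1$ pairs not involved in $F_{ki}$ and over their stages. Set

$$\rho_{ki}=1_{\{h_{ki}>0\}}\,\psi_+(h_{ki}^+)/\psi_+(t_k/2).$$

This function depends only on those $2b-1$ pairs and takes values in $[0,1]$. Given any one variable, it differs from $1$ with probability at most $2b\sum_j\epsilon_j$. Its projection $\bar\rho_{ki}$ onto the additive functions therefore satisfies $|\bar\rho_{ki}-1|\lesssim\zeta$. We may assume that $\frac12\le\bar\rho_{ki}\le2$.

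*The score.* Put

$$g_1=\sum_{k\ge1}\sum_{i=1}^b\Big[\psi_+(t_k/2)\,\rho_{ki}1_{F_{ki}}-a_{k+1}\bar\rho_{ki}\,\chi_{k+1,i}\Big]. \tag{16}$$

The positive terms add up to $\psi_+(h)$ on $\{h>0\}$ and to zero elsewhere. Consider a maximal set $s$ and the term of (16) with index $(k,i)$.

Suppose $s$ contains pair $i$ of block $k+1$. It then contains no variable of block $k$, does not contain $z_{k+1}$, and contains only one of $w_{k+1},w'_{k+1}$. Thus

$$E_s1_{F_{ki}}=\chi_{k+1,i}\,\epsilon_k^{2b}/(8b).$$

Also, $s$ contains just one variable from the pairs that determine $\rho_{ki}$, so $E_s\rho_{ki}=E_s\bar\rho_{ki}$. By independence and (14), $E_s$ annihilates the term.

Otherwise, $s$ omits a variable of that pair and contains at most two paired variables of block $k$. The conditional expectation of the absolute value of the term is then at most

$$\psi_+(t_k/2)\,\epsilon_k^{2b-2}\epsilon_{k+1}+2a_{k+1}\epsilon_{k+1}\lesssim a_{k+1}\epsilon_{k+1}/\epsilon_k^2.$$

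Summing, we obtain $\|E_sg_1\|_\infty\lesssim\zeta$.

Let $\Omega_k$ be the set where stage $k$ is active and the highest active stage is $k+1$. On $\Omega=\bigcup_{k\ge1}\Omega_k$, put $g_0=\psi_+(h)$ if $h>0$, and $g_0=-\psi_-(-h)$ if $h\le0$. Off $\Omega$, put $g_0=g_1$.

On $\Omega_k$, (6) gives $|g_0-g_1|\lesssim a_{k+1}$. Since $s$ contains only one complete pair, $E_s1_{\Omega_k}\lesssim\epsilon_k$. Hence $\|E_sg_0\|_\infty\lesssim\zeta$. By (3), for large $t_1$ the function $g=g_0-\Pi g_0$ satisfies

$$g\perp H,\qquad \|g-g_0\|_\infty\le1/4.$$

If $s$ contains pair $i$ of block $j$, the same estimates give $E_s|g|\lesssim1+\sum_{k\equiv j}a_k\chi_{ki}$. Thus $g$ and every $g\varphi_s$ are integrable.

*Conclusion.* Consider a point outside $\Omega$ whose highest active stage is $k\ge2$. Stage $k$ is not reversed, and stage $k-1$ is inactive. Any positive contribution to (15) is therefore at most $bt_k/R^2\le t_k/2$. It follows that

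$$-21b\,t_k\le h\le-t_k/2,\qquad -6b\,a_k\le g_0\le-a_k/2.$$

If no stage above the first is active, then $g_0=0$ and $|h|\le21b\,t_1$.

Let $V=\{|h|\le21b\,t_1\}$. By these bounds, (6), and the definition of $g_0$ on $\Omega$, the function $g$ is bounded on $V$. Off $V$, the ratio $g/\Psi'(h)$ lies between positive constants. Lemma 5.1 proves part (ii). □

## 6. Proofs of Theorems 2.3 and 2.4

**Lemma 6.1.** *Suppose $K^{-1}\le w\le K$ and $y\in L_\infty$. The unique $v\in H$ with $wv-y\perp H$ satisfies $\|v\|_\infty\le c(K,L)\|y\|_\infty$. In particular, $v\mapsto\Pi(wv)$ is an isomorphism of $H\cap L_\infty$.*

Proof. By scaling, assume $\|y\|_\infty=1$. Apply Theorem 2.1 to the normal family, with $f=w/\int w$ and $\eta=y/w$. □

Proof of Theorem 2.3. By the mean value theorem, $f\psi(\eta^*,\eta)=w(\eta^*-\eta)$, where $w$ lies between positive constants. For bounded $h\in H$, equation (4) becomes

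$$w(\eta^*-h)-w(\eta-h)\perp H.$$

Lemma 6.1 gives $\|\eta^*-h\|_\infty\lesssim\|\eta-h\|_\infty$, which proves (i).

For (ii), we show by induction on $\#(r)$ that

$$x_r\mapsto\eta^*(x_r,\cdot)\in L_\infty([0,1]^{r^c})$$

agrees almost everywhere with a $p$-smooth map, for every $r\subset\{1,\dots,L\}$. The case $r=\emptyset$ is trivial, and the case $r=\{1,\dots,L\}$ is the desired smoothness of $\eta^*$.

Write $\eta^*(x_r,\cdot)=u(x_r)+v(x_r)$, where $v(x_r)=\Delta_r\eta^*(x_r,\cdot)$. By Lemma 3.1(ii) and the induction hypothesis, $u$ is $p$-smooth. If $r\notin\mathcal S$, then $v=0$ and we are done.

Suppose $r\in\mathcal S$, and put $\mu=A(\eta)$. The map $a(x_r)=(u(x_r),f(x_r,\cdot),\mu(x_r,\cdot))$ is $p$-smooth with values in $L_\infty^3$. Let $\Pi_r$ be the projection onto $H(\mathcal S_r)$, and define

$$F(v,a)=\Pi_r\big[f\{C'(u+v)-B'(u+v)\mu\}\big],\qquad a=(u,f,\mu).$$

By (4) and Lemma 3.1(i), $F(v(x_r),a(x_r))=0$ for almost every $x_r$. Subtract this equation at two points. The mean value theorem, (2) and Lemma 6.1 yield

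$$\|v(x_r)-v(x_r')\|_\infty\lesssim\|a(x_r)-a(x_r')\|_\infty .$$

Thus $v$ extends continuously to all $x_r$, and the equation holds everywhere. This also settles the case $k=0$.

For $k\ge1$, the map $F$ has $k+1$ continuous derivatives near the points in question. Its partial derivative $F_v$ has a uniformly bounded inverse on $H(\mathcal S_r)\cap L_\infty$, by (2) and Lemma 6.1. The implicit function theorem shows that $v$ has $k$ continuous derivatives. Differentiating the equation expresses those of order $k$ as polynomials in $F_v^{-1}$ and in derivatives of $F$ and $a$ of order at most $k$. Each factor is bounded and is Hölder continuous in $x_r$ with exponent $\beta$. This completes the induction, with the asserted dependence of the constants.

It remains to treat the components. Let $h\in H(\mathcal S)$ be $p$-smooth, and let $s\ne\emptyset$ be maximal in $\mathcal S$. Then $P_sh$ is $p$-smooth. Let $\varphi$ be its projection in $L_2(f)$ onto $H(\{r:r\subsetneq s\})$. By Theorem 2.1 and the preceding argument for the normal family, $\varphi$ is $p$-smooth. The function $P_sh-\varphi$ is the ANOVA component of $h$ with index $s$. Subtracting it from $h$ leaves a $p$-smooth member of $H(\mathcal S\setminus\{s\})$. Induction on $\#(\mathcal S)$ finishes the proof. □

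Proof of Theorem 2.4. Theorems 2.1 and 2.3 show that Condition 1 holds and that the components of $\eta^*$ are $p$-smooth. Under these conditions, Huang (1996, Theorems 2.1 and 2.2 and Example 3) bounds the squared errors in (i) by $O_P(J^d/n+J^{-2p})$, provided that $p>d/2$ and $J^{2d}=o(n)$. Our choice of $J$ gives (i).

For (ii), we use a standard localization argument. Put $\delta_n=n^{-p/(2p+d)}$ and $G_T=\{g\in G:\|g\|_\infty\le T\}$. Spline approximation of the components [Schumaker (1981)] provides $g_0\in G$ with $\|g_0-\eta^*\|_\infty\lesssim J^{-p}\lesssim\delta_n$. Since $T>M^*$, we have $g_0\in G_T$ for large $n$.

By (2), (4) and Taylor's formula, $\Lambda(\eta^*)-\Lambda(g)\asymp\|g-\eta^*\|^2$ on $G_T$. Hence, for large $a$,

$$\Lambda(g_0)-\Lambda(g)\gtrsim a^2\delta_n^2\quad\text{on }\ \Sigma=\{g\in G_T:\|g-g_0\|=a\delta_n\}.$$

On $[-T,T]$, the function $t\mapsto B(t)Y_i-C(t)$ has Lipschitz constant of order $1+|Y_i|$. Let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction inequality [Ledoux and Talagrand (1991, Theorem 4.12)] give

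$$\begin{aligned}E\sup_{g\in\Sigma}|(\ell-\Lambda)(g)-(\ell-\Lambda)(g_0)|&\lesssim E\sup_{g\in\Sigma}\Big|\frac1n\sum_i\varepsilon_i(1+|Y_i|)(g-g_0)(X_i)\Big|\\&\lesssim a\delta_n\sqrt{\dim G/n}\lesssim a\delta_n^2.\end{aligned}$$

The second inequality follows by expanding in an orthonormal basis of $G$ and using the boundedness of $E(Y^2|X)$.

With probability $1-O(1/a)$, we therefore have $\ell(g)<\ell(g_0)$ for all $g\in\Sigma$. Since $\ell$ is concave and $G_T$ is convex, this implies $\|\tilde\eta-g_0\|<a\delta_n$. Part (ii) follows. □
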